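# Learning shared transfer functions in polynomial time from four observations per task, under arbitrary concurvity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Additive models are valued because their transfer functions can be inspected, but dependence between the covariates, known as *concurvity*, can leave these functions undetermined. We study the multi-task additive model of Fawzi, Sinn and Frossard, in which each task selects and scales one function per covariate from a shared library. We show that this form of sharing overcomes concurvity and makes the associated dictionary learning problem tractable. Suppose that the library is linearly independent and the weights are non-degenerate. Then every function that is not always accompanied by one fixed other function can be learned in polynomial time, from polynomially many tasks with four noisy observations each. The number of covariates, their joint law and the joint law of the selections are arbitrary, and no incoherence is needed. When all the functions meet the condition, each is estimated at the optimal rate of univariate regression. Under full concurvity the condition is necessary even with unlimited data, and three observations per task do not suffice in general. The algorithm reads the library off the linear maps that approximately preserve the quadratic equations satisfied by the tasks.

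**Index Terms:** Additive models, concurvity, dictionary learning, multi-task learning, identifiability.

## I. Introduction

An additive model writes a response as a sum of *transfer functions*, one for each covariate [2]. Its interpretation relies on these functions being determined by the data. This fails when a function of one covariate can be imitated by functions of the others, a phenomenon called *concurvity* [3]. The classical theory excludes it by bounding the joint density of the covariates from below [4].

Fawzi, Sinn and Frossard [1] proposed to model many related tasks with a small shared library, from which each task selects and scales one function per covariate. They recognized the fitting problem as dictionary learning with one atom per block, and addressed it by alternating minimization. Their theorem concerns sparse coding when the library is known and different blocks are nearly orthogonal. It leaves open the question on which the interpretation of the model depends: when do the data determine the library, and can it then be computed?

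We answer this question for linearly independent libraries and non-degenerate weights. Say that a function *forces* another if every task using the first also uses the second.

1. Every function that forces no other can be learned in polynomial time from four observations per task, whatever the laws of the covariates and of the selections. This holds even if the rest of the library is not identifiable.
2. If no function forces another, each is estimated at the univariate nonparametric rate, even when all the covariates are equal.
3. For noiseless data on a common design, an exact factorization of all but a few tasks can be computed in polynomial time, for worst-case selections and almost all weights.
4. The no-forcing condition and the number four cannot be improved in general.

The idea is that two functions of the same covariate are never used together. The task parameters therefore satisfy quadratic equations, however many covariates there are. Rescaling an atom preserves these equations, and we show that a linear map preserving them can mix two atoms only if one forces the other. The atoms are thus eigenvectors of the symmetries of the equations.

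Polynomial-time dictionary learning algorithms typically rely on random supports, or on independence or symmetry properties of the coefficients [5]–[8]. The work in [9] considers arbitrary supports with random values, but its efficient algorithm needs some samples with random supports. The no-forcing condition is known from identifiability theory, as the singleton intersection property of [10] and the support variability condition of [11]. These works treat general supports, but use fully observed signals or unlimited data per task, and give no polynomial-time algorithm. Moment methods do handle few observations per task [12], [13]. With independent covariates, one could isolate each block and apply them to it. Concurvity prevents this isolation.

Sec. II fixes notation and Sec. III states the model. Sec. IV presents the algorithm, Sec. V its guarantees and Sec. VI their limits. We conclude in Sec. VII, and prove the theorems in the Appendix.

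## II. Preliminaries

### A. Notations

We write $[K]=\{1,\dots,K\}$, and $e_a$ for the standard basis vectors. The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector, the operator norm of a matrix, and the $L^2$ norm of a function under the law of the covariates.

A quadratic form $q(\theta)=\theta^TX\theta$ is identified with its symmetric matrix $X=(q_{ac})$, and $q(z,z')=z^TXz'$. Forms carry the Frobenius inner product and norm. We denote by $u\odot v$ the form $(u^T\theta)(v^T\theta)$. The derivative of $q$ along a square matrix $A$ is the form $\partial_Aq(\theta)=2q(\theta,A\theta)$. On monomials,

$$\partial_A(\lambda_a\lambda_c)=(A_{aa}+A_{cc})\lambda_a\lambda_c+\sum_{b\ne a}A_{ab}\lambda_b\lambda_c+\sum_{b\ne c}A_{cb}\lambda_a\lambda_b. \tag{1}$$

If $a\neq c$, all the monomials on the right are distinct. If $a=c$, the two sums coincide.

### B. Additive models and concurvity

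An additive model has regression function $\sum_{j=1}^p h_j(x_j)$. If $x_2=\psi(x_1)$, then $(h_1,h_2)$ can be replaced by $(h_1+h\circ\psi,\ h_2-h)$ for any $h$. No amount of data from one task distinguishes these decompositions. We speak of *full concurvity* when $x_1=\dots=x_p$.

## III. Multi-task additive model with shared transfer functions

The library $f=(f_1,\dots,f_K)^T$, with $K\ge2$, is partitioned into $p$ blocks. The function $f_a$ depends only on the covariate $j(a)$ attached to its block. Each task has a *selection* $S\subseteq[K]$, containing exactly one index from each block, and a weight vector $\lambda\in\mathbb R^K$ that vanishes outside $S$. The weights may be non-negative, as in [1], but need not be.

The tasks are independent and identically distributed. Given the task, its observations $(x_i,y_i)$ are independent, the covariate vectors $x_i$ follow an unknown law common to all tasks, and

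$$\mathbb E[y_i\mid x_i,\text{task}]=\sum_{a\in S}\lambda_af_a(x_i).$$

The noise may depend on the covariates and on the task. The learner is given $K$ and a feature map $\phi$ with values in $\mathbb R^d$, for instance the stacked spline bases. We normalize so that

$$\|\lambda\|\le1,\qquad \|f(x)\|\le1,\qquad\|\phi(x)\|\le1,\qquad \mathbb E[y_i^2\mid x_i,\text{task}]\le1.$$

Let $\pi_{ac}=\Pr(a\in S,\ c\in S)$. Unused functions are left out of the library, so that $\pi_0=\min_a\pi_{aa}>0$. We make two assumptions.

**(A1) Linear independence.** The $d\times K$ dictionary $D=\mathbb E[\phi(x)f(x)^T]$ satisfies $\|Dv\|\ge\sigma\|v\|$ for all $v$, with a known $\sigma>0$.

**(A2) Non-degenerate weights.** There is $\alpha>0$ such that, for every quadratic form $q$ and every selection of positive probability,
$$\mathbb E[q(\lambda)^2\mid S]\ge\alpha\sum_{a,c\in S}q_{ac}^2 .$$

If $f=B^T\phi$, then $B^TD=\mathbb E[ff^T]$, so (A1) holds with $\sigma$ equal to the least eigenvalue of $\mathbb E[ff^T]$ divided by $\|B\|$. By approximation, (A1) holds for any linearly independent library once $\phi$ is rich enough. The spline spaces of different covariates may coincide.

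Assumption (A2) allows the weights to depend on each other and on $S$. For example, choose them arbitrarily, and then add independent uniform perturbations on $[-h,h]$ to the active ones. Expanding $q$ in Legendre polynomials of the perturbations and keeping the terms of degree two gives (A2) with $\alpha=h^4/12$.

## IV. Learning algorithm

We use three groups of $N$ tasks, with four observations per task. Given a failure probability $\eta\in(0,1)$, set $\tau=6/\sqrt{\eta N}$.

### A. Approximate symmetries

Let $z_i=y_i\phi(x_i)$. Given the task, $z_1,\dots,z_4$ are independent with mean $D\lambda$. Let $\hat M_2$ be the average of $(z_1z_2^T+z_2z_1^T)/2$ over the first group. Let the columns of $U$ be orthonormal eigenvectors for its $K$ largest eigenvalues, and put $\tilde z_i=U^Tz_i$. For quadratic forms on $\mathbb R^K$, define

$$H(q,q')=\frac1{2N}\sum_{\text{first group}}\big[q(\tilde z_1,\tilde z_2)\,q'(\tilde z_3,\tilde z_4)+q'(\tilde z_1,\tilde z_2)\,q(\tilde z_3,\tilde z_4)\big]+\tau\langle q,q'\rangle .$$

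With high probability $H$ is an inner product, and $H(q,q)$ is small when the tasks nearly satisfy the equation $q=0$. For an $H$-orthonormal basis $(q_i)$, set

$$\Phi(A)=\sum_iH(\partial_Aq_i,\partial_Aq_i).$$

This is a quadratic form in $A\in\mathbb R^{K\times K}$. It is large when $A$ turns an equation that the tasks satisfy into one that they violate. We draw a Gaussian matrix $A$ with density proportional to $\exp(-\Phi(A)/2)$.

### B. Atom extraction

We give two procedures. The first always applies. The second is more accurate when the whole library is identifiable.

**Scan.** Compute from $\Phi$ the matrix $R$ defined by
$$v^TRv=\mathbb E\|(A'A''-A''A')v\|^2,$$
where $A',A''$ are independent copies of $A$. For each $\mu\in\sqrt\tau\,\mathbb Z$ with $|\mu|\le1+2\|A\|/\sigma$, let $\kappa_\mu$ be the least eigenvalue of
$$Q_\mu=(A-\mu I)^T(A-\mu I)+R,$$
and let $v_\mu$ be a corresponding unit eigenvector. Visit the $v_\mu$ in order of increasing *score* $\kappa_\mu$. Keep a vector if its distance, up to sign, from every vector already kept exceeds $\sigma/4$. Stop once $K$ vectors are kept.

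**Refinement.** Compute unit left eigenvectors $u_1,\dots,u_K$ of $A$. For each $a$, let $\hat u_a$ be a unit eigenvector for the least eigenvalue of the bilinear form

$$T_a(v,v')=\tau\sum_{c=1}^K\frac{H(v\odot u_c,\ v'\odot u_c)}{H(u_a\odot u_c,\ u_a\odot u_c)} .$$

Keep the normalized columns of the inverse of the matrix with rows $\hat u_a^T$.

### C. Transfer function estimation

For each covariate $j$, fix a compact, convex and symmetric class $\mathcal C_j$ of functions of that covariate. Its members are bounded by $2$ and span at most $J$ dimensions.

For a kept vector $\hat g$, let $v$ be the unit vector along $(U^T\hat M_2U)^{-1}\hat g$. Give each task of the last two groups the pseudo-response
$$t=y_1\,v^T\tilde z_2 .$$
On the second group, regress $t$ on the covariates of the first observation by least squares, separately in each $\mathcal C_j$. Among these $p$ univariate fits, return the one with the least squared error on the third group.

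### D. Complete learning algorithm

> **Algorithm 1**
> 1. Compute $U$, $H$ and $\Phi$, and draw $A$.
> 2. Extract at most $K$ vectors, by the scan or by the refinement.
> 3. Convert each vector into a univariate function.

We count real arithmetic operations, and treat eigendecompositions as exact. The moments cost $O(N(d^2+K^4))$ operations. The rest is linear algebra in dimension at most $\max(d,K^2)$, with one eigenproblem per grid point, and at most $pK$ convex least squares fits. The possible selections, whose number can be exponential in $p$, are never enumerated.

## V. Recovery conditions

The guarantee of [1] is stated in terms of the largest absolute inner products $\mu_{intra}$ and $\mu_{inter}$ between distinct unit-norm atoms, within a block and across blocks.

**Theorem 1 ([1]).** *If $\mu_{intra}+2(p-1)\mu_{inter}<1$, then Block Constrained Orthogonal Matching Pursuit, given the dictionary, recovers the atoms and weights of a noiseless signal with one atom per block.*

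This condition requires $\mu_{inter}=O(1/p)$, which excludes strong concurvity. Moreover, when $p>4$, four observations cannot determine the weights of a task even if its selection is known. Our condition concerns the population of tasks instead.

**Definition 1.** The *margin* of $f_b$ is
$$\rho_b=\min_{a\ne b}\Pr(b\in S,\ a\notin S).$$

Thus $\rho_b>0$ exactly when $f_b$ forces no other function. In the block model, this always has a witness involving only pairs.

**Lemma 1.** *If $\rho_b>0$, then for every $a\ne b$ there is $c$, possibly equal to $b$, with $\pi_{ac}=0$ and $\pi_{bc}\ge\rho_b/K$.*

*Proof.* A task that uses $b$ but not $a$ uses another index $c$ of the block of $a$. Every such $c$ has $\pi_{ac}=0$, and there are fewer than $K$ of them. ∎

Transfer functions are defined only up to scale, so we set $\operatorname{err}(\hat f,f_a)=\min_{c\in\mathbb R}\|c\hat f-f_a\|$. Let
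$$\beta_a=\min_{h\in\mathcal C_{j(a)}}\|h-f_a\|,\qquad \Gamma=\frac{2K}{\alpha\,\sigma\,\pi_0\,\eta}.$$
Below, $C$ denotes an absolute constant, which we do not optimize.

**Theorem 2 (Recovery condition).** *Assume (A1), (A2) and $N\ge\Gamma^C$. With probability at least $1-\eta$, Algorithm 1 with the scan runs in time polynomial in $N,d,\Gamma$, apart from the univariate fits, and has the following properties.*

*(i) For every $b$ with $\rho_b>0$, one of its at most $K$ outputs satisfies*
$$\operatorname{err}(\hat f,f_b)\le\beta_b+\Gamma^C\Big((N\rho_b^2)^{-1/4}+\sqrt{J/N}\Big).$$

*(ii) Every output with score $\kappa$ satisfies $\operatorname{err}(\hat f,f_a)\le\beta_a+\Gamma^C(\sqrt\kappa+\sqrt{J/N})$ for some $a$.*

Part (i) depends only on the margin of the function sought. By part (ii), a small score certifies that an output estimates a true transfer function. When all the margins are positive, the slow term disappears.

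**Theorem 3 (Univariate rate).** *Assume (A1), (A2), $\rho=\min_b\rho_b>0$ and $N\ge(\Gamma/\rho)^C$. With probability at least $1-\eta$, Algorithm 1 with the refinement returns functions that, after reordering, satisfy*
$$\operatorname{err}(\hat f_b,f_b)\le\beta_b+(\Gamma/\rho)^C\sqrt{J/N}\qquad\text{for all }b\in[K].$$

For $s$-Hölder functions on $[0,1]$, piecewise polynomials give $\beta_b=O(J^{-s})$. Taking $J$ of order $N^{1/(2s+1)}$ yields the rate $N^{-s/(2s+1)}$, which is optimal already for a single univariate regression [21]. Each output is a function of one covariate. That covariate is the correct one as soon as the error is below the distance from $f_b$ to the functions of each other covariate.

The same principle applies to the multi-response scenario of [1], where all tasks share one design. No probabilistic model of the selections is needed there.

**Theorem 4 (Worst-case selections).** *Let $d_1,\dots,d_K\in\mathbb R^n$ be linearly independent, fix any selections $S_1,\dots,S_N$, and let $y^{(m)}=\sum_{a\in S_m}\lambda^{(m)}_ad_a$. For Lebesgue-almost all weights, the following hold.*

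*(i) A randomized polynomial-time algorithm, given only the signals, discards at most $K(K+1)/2$ tasks. With probability one, it returns at most $K$ linearly independent atoms, which can be indexed so that $y^{(m)}\in\operatorname{span}\{\hat d_a:a\in S_m\}$ for every remaining task.*

*(ii) Suppose that, for each $a\ne b$, more than $K(K+1)/2$ tasks use $b$ but not $a$. Then $\hat d_b$ is a multiple of $d_b$. A multiple of $d_b$ also occurs in every exact factorization with linearly independent atoms, $p$ blocks, and at most one active atom per block.*

Here the sparsity may be $K/2$, and both coherences may be arbitrarily close to one. The algorithm finds the atoms and the codes, but does not label the atoms by covariate.

The proofs of Theorems 2 and 3 use the one-per-block constraint only through Lemma 1. They therefore hold for *any* law of $S$, with $\rho_b$ replaced by
$$\min_{a\ne b}\max\{\pi_{bc}:\pi_{ac}=0\},$$
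where the maximum of an empty set is zero. In this sense, mutual exclusion between sources can replace the independence usually assumed in source separation.

We close this section with the origins of the method. Fitting vanishing polynomials to a union of subspaces is the basis of generalized PCA [14]. Lie algebras of symmetries are used to recover hidden coordinates in [15], and are estimated from data in [16]. The closest algebraic antecedent is [18], which builds on [17] and diagonalizes the symmetries of an exactly known ideal. Finding common eigenvectors through commutators goes back to [20]. Noise-tolerant algebraic methods such as [19] depend on the least nonzero singular values of certain operators. In our setting, rarely co-occurring pairs make such gaps arbitrarily small, and the exact equations cannot be determined. The form $\Phi$ avoids deciding which equations hold, so that our bounds do not involve the least positive $\pi_{ac}$.

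## VI. Limits of recovery

We call the responses *binary* if they take the values $\pm1$.

**Theorem 5.** *The following hold under full concurvity.*

*(a) Consider a model satisfying (A1) and (A2), with $\|\lambda\|,\|f(x)\|\le1/2$, and fix $b$. There is a second model, in which $f_b$ is replaced by $f_b-f_a$ for some $a\neq b$. It has the same selection law, the same $\alpha,\sigma$ up to absolute factors, and non-negative weights if the first does. If $\rho_b=0$, every task has the same regression function in both models. In general, with four binary responses per task, the laws of $N$ tasks are within total variation $21\rho_b\sqrt N$.*

*(b) There are two models that satisfy (A1) and (A2), have all margins at least $1/8$, and induce the same law on three observations per task, but whose libraries differ by more than scale and order. They can be chosen with non-negative weights and binary responses. They can also be chosen with signed weights and Gaussian noise, or no noise.*

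By (a), a positive margin is necessary for a guarantee valid for all covariate laws. The dependence $\rho_b^{-2}$ of the number of tasks in Theorem 2 is also optimal.

Linear independence cannot simply be dropped, for a reason familiar from grouped mixtures [22]. Take one block with functions
$$f_l=\cos(\pi l/L+t)\,h_1+\sin(\pi l/L+t)\,h_2,\qquad l\in[L],$$
a uniform selection, and an independent symmetric weight. The coefficients of $(h_1,h_2)$ are uniform on a regular $2L$-gon of random radius. Their moments of degree below $2L$ do not depend on $t$, so neither does the law of $2L-1$ binary observations.

## VII. Conclusion

The rule of one transfer function per covariate was introduced to keep a large collection of models interpretable. We have shown that it also makes a linearly independent library identifiable and efficiently learnable under arbitrary concurvity, from four observations per task, under a condition on the selections that is necessary in general. The polynomial factors in our bounds are large, and their optimal form remains open. It also remains open whether alternating minimization enjoys comparable guarantees.

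## Appendix

In parts A–C, $X\lesssim Y$ means $X\le\Gamma^{C'}Y$ for an absolute constant $C'$. We write $X\asymp Y$ when both directions hold, and $O(Y)$ for a quantity of norm $\lesssim Y$. These relations are composed a bounded number of times, so the exponents stay absolute. Taking $C$ large makes $\tau$ smaller than any required fixed power of $1/\Gamma$.

### A. Common estimates

**Moments.** Let $\Sigma=\mathbb E[\lambda\lambda^T]$ and $M_2=D\Sigma D^T$. Let $\hat M_4$ be the average of $z_1\otimes z_2\otimes z_3\otimes z_4$ over the first group. Its mean is $M_4=\mathbb E(D\lambda)^{\otimes4}$. By conditional independence, each summand of $\hat M_2$ and $\hat M_4$ has expected squared Frobenius norm at most one. Markov's inequality gives

$$\|\hat M_2-M_2\|_F\le\tau/2,\qquad\|\hat M_4-M_4\|_F\le\tau/2 \tag{2}$$

with probability at least $1-2\eta/9$. We condition on a first group satisfying (2). Expectations over $\lambda$ now refer to a fresh task.

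Let $v_S$ be the restriction of a vector $v$ to $S$. Applying (A2) to $v\odot v$ gives
$$\|v_S\|^2\,\mathbb E[(v^T\lambda)^2\mid S]\ge\mathbb E[(v^T\lambda)^4\mid S]\ge\alpha\|v_S\|^4 .$$
Hence $\alpha\pi_0I\preceq\Sigma\preceq I$. The matrix $M_2$ therefore has the same range as $D$, and its $K$ nonzero eigenvalues are $\gtrsim1$.

By (2), the eigenvalues of $\hat M_2$ outside the top $K$ have modulus at most $\tau/2$. Thus $\|(I-UU^T)M_2\|\le\tau$, and every unit vector in the range of $D$ is within $O(\tau)$ of the range of $U$. Since $\|D\|\le1$, the singular values of
$$G=U^TD$$
lie in $[\sigma/2,1]$. Let $g_a$ be the normalized columns of $G$. They are at least $\sigma/2$ apart, up to sign.

Put $\theta=G\lambda$, $q^\circ(\lambda)=q(G\lambda)$ and $A^\circ=G^{-1}AG$. Then $\|q^\circ\|\asymp\|q\|$ and $(\partial_Aq)^\circ=\partial_{A^\circ}q^\circ$. By (2),

$$\big|H(q,q')-\mathbb E[q(\theta)q'(\theta)]-\tau\langle q,q'\rangle\big|\le\tfrac\tau2\|q\|\|q'\| . \tag{3}$$

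By (A2) and Cauchy–Schwarz, $\mathbb E\,q^\circ(\lambda)^2$ lies between $\alpha$ and $1$ times $\sum_{a,c}\pi_{ac}(q^\circ_{ac})^2$. Consequently

$$H(q,q)\asymp\sum_{a,c}(\pi_{ac}+\tau)(q^\circ_{ac})^2 . \tag{4}$$

**Symmetries.** Define
$$w_{ab}=\min_c\frac{\pi_{ac}+\tau}{\pi_{bc}+\tau},\qquad r_b=\sum_{a\ne b}w_{ab}.$$
We have $w_{aa}=1$, and $w_{ab}\le1$ by taking $c=b$. When $\rho_b>0$, Lemma 1 gives

$$r_b\le K^2\tau/\rho_b . \tag{5}$$

**Lemma 2.** *For every matrix $A$, we have $\Phi(A)\asymp\sum_{a,b}(A^\circ_{ab})^2/w_{ab}$.*

*Proof.* The quantity $\Phi(A)$ is the squared Hilbert–Schmidt norm of $\partial_A$ for the inner product $H$. By (4), up to factors $\asymp1$ we may compute it in the inner product on the right of (4). There the monomials are orthogonal, and $\lambda_a\lambda_c$ has squared norm $\asymp\pi_{ac}+\tau$. Formula (1) gives
$$\Phi(A)\asymp\sum_{a,c}(A^\circ_{aa}+A^\circ_{cc})^2+\sum_{a\ne b}(A^\circ_{ab})^2\sum_c\frac{\pi_{bc}+\tau}{\pi_{ac}+\tau}.$$
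The first sum is $\asymp\sum_a(A^\circ_{aa})^2$, since it includes the terms $a=c$. The inner sum over $c$ lies between $1/w_{ab}$ and $K/w_{ab}$. ∎

By Lemma 2, the Gaussian matrix $A^\circ$ drawn by the algorithm has covariance $\asymp\operatorname{diag}(w_{ab})$ in the positive semidefinite order. Write $\Delta_a=A^\circ_{aa}$. For $a\neq b$, the difference $\Delta_a-\Delta_b$ is Gaussian with variance $\gtrsim1$, so its density is $\lesssim1$. Together with Markov's inequality and a union bound, this shows that with probability at least $1-\eta/4$,

$$(A^\circ_{ab})^2\lesssim w_{ab}\ \text{ for all }a,b,\qquad|\Delta_a-\Delta_b|\gtrsim1\ \text{ for all }a\ne b. \tag{6}$$

We assume (6) from now on.

**Lemma 3.** *Let a kept vector satisfy $\hat g=\pm g_b+O(\delta)$, where $\delta$ is below a suitable fixed power of $1/\Gamma$. With probability at least $1-\eta/(2K)$, the function computed from it satisfies*
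$$\operatorname{err}(\hat f,f_b)\le\beta_b+O(\delta+\sqrt{J/N}).$$

*Proof.* Since $U^T\hat M_2U=G\Sigma G^T+O(\tau)$,
$$\Sigma G^T(U^T\hat M_2U)^{-1}\hat g=G^{-1}\hat g+O(\tau).$$
After normalization, $\Sigma G^Tv=c\,e_b+O(\delta+\tau)$, where $c$ is the $b$-th coordinate and $1\lesssim|c|\le1$. Conditional independence gives $\mathbb E[t^2\mid x_1]\le1$ and

$$\bar t(x):=\mathbb E[t\mid x_1=x]=f(x)^T\Sigma G^Tv=c\,f_b(x)+O(\delta+\tau). \tag{7}$$

Let $h^*$ be the $L^2$ projection of $\bar t$ on $\mathcal C_{j(b)}$. This class is stable under multiplication by $c$, so $\|h^*-\bar t\|\le|c|\beta_b+O(\delta+\tau)$.

*The fit.* For $h^*+g\in\mathcal C_{j(b)}$, the excess loss over $h^*$ is $g^2-2g(t-h^*)$. By the projection inequality, its mean is at least $\|g\|^2$. Let $Z(r)$ be the largest deviation between its empirical and true means over such $g$ with $\|g\|\le r$.

Expand $g$ in an orthonormal basis of the span of the class, and use $\mathbb E[(t-h^*)^2\mid x_1]\le9$. This shows that the linear term contributes at most $6r\sqrt{J/N}$ to $\mathbb EZ(r)$. For the quadratic term, we use symmetrization and the contraction inequality [23, Thm. 4.12]. The latter states that composition with an $\ell$-Lipschitz map fixing zero multiplies the expected supremum of an absolute Rademacher average by at most $2\ell$. As $|g|\le4$, this term contributes at most $32r\sqrt{J/N}$.

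For $r=160(K/\eta)\sqrt{J/N}$, we therefore have $Z(r)<r^2$ with probability at least $1-\eta/(4K)$. The fit is then within $r$ of $h^*$. Otherwise, by convexity, the point at distance $r$ on the segment from $h^*$ to the fit would have non-positive empirical excess loss, giving $Z(r)\ge r^2$.

*The choice of covariate.* Let $\hat h_j$ be the $p$ fits and $\varepsilon_j=\|\hat h_j-\bar t\|$. The variable $(t-\hat h_j)^2-(t-\bar t)^2$ has mean $\varepsilon_j^2$ and second moment at most $25\varepsilon_j^2$. By Chebyshev's inequality, with probability at least $1-\eta/(4K)$, its average over the third group is within $\xi\varepsilon_j$ of $\varepsilon_j^2$ for all $j$, where $\xi\lesssim N^{-1/2}$. The chosen index $k$ then satisfies
$$\varepsilon_k^2-\xi\varepsilon_k\le\varepsilon_{j(b)}^2+\xi\varepsilon_{j(b)},$$
so $\varepsilon_k\le\varepsilon_{j(b)}+\xi$. Combine these bounds with (7), divide by $|c|$, and use $\tau\lesssim\sqrt{J/N}$. ∎

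The failure probabilities of (2), (6) and $K$ applications of Lemma 3 sum to less than $\eta$.

### B. Proof of Theorem 2

For $v\in\mathbb R^K$, write $v^\circ=G^{-1}v$. We first show that

$$v^TRv\asymp\sum_br_b(v^\circ_b)^2 . \tag{8}$$

The expression $\|(A'A''-A''A')v\|^2$ is a positive semidefinite quadratic form in each of the two matrices. Its expectation is therefore monotone in each covariance. Writing $E_{ab}=e_ae_b^T$, Lemma 2 gives
$$v^TRv\asymp\sum_{a,b,a',b'}w_{ab}\,w_{a'b'}\,\|(E_{ab}E_{a'b'}-E_{a'b'}E_{ab})v^\circ\|^2 .$$

The terms with $a'=b'=b\ne a$ equal $w_{ab}(v_b^\circ)^2$, which proves the lower bound. For the upper bound, fix an index $k$. If neither matrix unit has an off-diagonal entry in column $k$, then $e_k$ is a common eigenvector, and the commutator annihilates it. Otherwise the weight of the term is at most $r_k$. This proves (8).

By (6), the off-diagonal part $F$ of $A^\circ$ satisfies $\|Fv^\circ\|^2\lesssim\sum_br_b(v^\circ_b)^2$. Moreover,
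$$(A-\mu I)v=G\big(\operatorname{diag}(\Delta_a-\mu)+F\big)v^\circ .$$
The triangle inequality in both directions and (8) now give, for all $\mu$ and $v$,

$$v^TQ_\mu v\asymp\sum_a\big((\Delta_a-\mu)^2+r_a\big)(v^\circ_a)^2 . \tag{9}$$

Let $\Delta_a$ be the diagonal entry nearest to $\mu$. By (6), all the others are at distance $\gtrsim1$ from $\mu$. Then (9) gives $\sum_{c\ne a}(v_\mu^\circ)_c^2\lesssim\kappa_\mu$, and hence

$$v_\mu=\pm g_a+O(\sqrt{\kappa_\mu}). \tag{10}$$

Lemma 3 yields (ii) when $\kappa_\mu$ is below a fixed power of $1/\Gamma$. For larger scores, (ii) is trivial when $C$ is large, because $\operatorname{err}\le1$.

For (i), we may likewise assume that $\tau/\rho_b$ is below any required fixed power of $1/\Gamma$. Since $|\Delta_b|\le2\|A\|/\sigma$, some grid point $\mu$ is within $\sqrt\tau$ of $\Delta_b$, and $\Delta_b$ is its nearest diagonal entry. Evaluating (9) at $g_b$ and using (5) gives $\kappa_\mu\lesssim\tau/\rho_b$.

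By (10), every candidate with score at most $\kappa_\mu$ is within $\sigma/16$ of some $\pm g_a$. Two such candidates are within $\sigma/8$, up to sign, if they belong to the same atom. They are at least $3\sigma/8$ apart otherwise. Among these candidates, the scan thus keeps exactly the first for each atom represented. In particular, it keeps a vector $\pm g_b+O(\sqrt{\tau/\rho_b})$, and Lemma 3 gives (i).

Finally, (6) gives $\|A\|\lesssim1$, so the grid has $O(N^{1/4})$ points. ∎

### C. Proof of Theorem 3

In this part, $\lesssim$ also absorbs fixed powers of $1/\rho$.

By (5) and (6), the off-diagonal entries of $A^\circ$ are $O(\sqrt\tau)$. Its Gershgorin discs are therefore disjoint. Each contains exactly one eigenvalue, which is real by conjugation symmetry. Label $u_a$ by the disc around $\Delta_a$. The vector $G^Tu_a$ is a left eigenvector of $A^\circ$ with norm in $[\sigma/2,1]$. By the eigenvector equation and (6), its coordinates other than $a$ are $O(\sqrt\tau)$. Thus

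$$G^Tu_a=\gamma_ae_a+O(\sqrt\tau),\qquad|\gamma_a|\asymp1. \tag{11}$$

Substituting in (4) gives

$$H(u_a\odot u_c,\ u_a\odot u_c)\asymp\pi_{ac}+\tau . \tag{12}$$

Let $u_a^*$ be a unit vector such that $G^Tu^*_a$ is a multiple of $e_a$. We bound $T_a$ along $u_a^*$ and on its orthogonal complement.

First, for a unit vector $v$, consider the product $(u_a^{*T}\theta)(v^T\theta)(u_c^T\theta)^2$. It has modulus at most one, and vanishes if $a\notin S$. By (11), it is $O(\tau)$ if $c\notin S$. Its expectation is therefore $O(\pi_{ac}+\tau)$. By (3) and (12),

$$|T_a(u^*_a,v)|\lesssim\tau . \tag{13}$$

Next, let $v$ be a unit vector orthogonal to $u_a^*$. The distance from $G^Tv$ to $\mathbb Re_a$ is at least $\sigma/2$, so $|(G^Tv)_b|\gtrsim1$ for some $b\ne a$. Choose $c$ by Lemma 1. By (12), the denominator of the $c$-th term of $T_a(v,v)$ is $\lesssim\tau$. By (11), the coefficient of $\lambda_b\lambda_c$ in $(v\odot u_c)^\circ$ is $(G^Tv)_b\gamma_c+O(\sqrt\tau)$. Since $\pi_{bc}\gtrsim1$, the numerator is $\gtrsim1$ by (4). The other terms are non-negative, so $T_a(v,v)\gtrsim1$.

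By the min-max principle, the second smallest eigenvalue of $T_a$ is $\gtrsim1$. Expanding $u_a^*$ in an eigenbasis and using (13), we obtain $\hat u_a=\pm u_a^*+O(\tau)$.

The matrix with rows $\hat u_a^T$ thus equals $WG^{-1}+O(\tau)$, where $W$ is diagonal with entries of modulus in $[\sigma/2,1]$. The normalized columns of its inverse are $\pm g_a+O(\tau)$. Lemma 3 with $\delta=\tau$ completes the proof. ∎

### D. Proof of Theorem 4

**Discarding tasks.** Call task $m$ *isolated* if $y^{(m)}y^{(m)T}$ is not in the span of the corresponding matrices of the other tasks. The algorithm discards the isolated tasks. These matrices have the same linear dependencies as the matrices $X_m=\lambda^{(m)}\lambda^{(m)T}$. The isolated ones are linearly independent, so there are at most $K(K+1)/2$ of them. No dependency involves an isolated task. Hence each remaining $X_m$ lies in the span of the other remaining ones.

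Fix $m$, a set of other tasks, and their weights. The vectors $\lambda\in\mathbb R^{S_m}$ for which $\lambda\lambda^T$ lies in the span of their matrices form an algebraic set. This set is either null or all of $\mathbb R^{S_m}$. By Fubini's theorem and a finite union, for almost all weights the span of the remaining matrices contains $\lambda\lambda^T$ for every $\lambda\in\mathbb R^{S_m}$ and every remaining $m$.

Let $V_m=\operatorname{span}\{d_a:a\in S_m\}$. It follows that a quadratic form vanishes on the remaining signals if and only if it vanishes on all the remaining $V_m$. Applying this to squares of linear forms shows that these signals span the same space as the atoms they use. We restrict to that space, and drop the other tasks and atoms.

**Symmetries.** By linear algebra, compute the space $\mathcal Q$ of forms vanishing on the signals, and then
$$\mathcal E=\{A:\partial_A\mathcal Q\subseteq\mathcal Q\}.$$
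We claim that $A\in\mathcal E$ if and only if $AV_m\subseteq V_m$ for all $m$. Sufficiency follows from $\partial_Aq(\theta)=2q(\theta,A\theta)$.

For necessity, work in the basis of atoms. Let $b\in S_m$ and $a\notin S_m$, and let $c$ be the element of $S_m$ in the block of $a$. Then $\lambda_a\lambda_c\in\mathcal Q$. By (1), its derivative has coefficient $A_{ab}$ on $\lambda_b\lambda_c$. The derivative vanishes on $V_m$, so $A_{ab}=0$.

**Atoms.** Draw a standard Gaussian element of $\mathcal E$. Since $\mathcal E$ contains all the maps that are diagonal in the basis of atoms, the discriminant is a nonzero polynomial on $\mathcal E$. The eigenvalues are therefore almost surely distinct. Return one eigenvector for each real eigenvalue, and the real and imaginary parts of one eigenvector for each conjugate pair.

These vectors form a basis, and each invariant subspace $V_m$ is spanned by a subset $\hat S_m$ of it. For every family of tasks,
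$$\Big|\bigcap\hat S_m\Big|=\dim\bigcap V_m=\Big|\bigcap S_m\Big| .$$
By inclusion–exclusion, a single relabeling makes $\hat S_m=S_m$ for all $m$. This proves (i). Under the hypothesis of (ii), the remaining selections that contain $b$ intersect in $\{b\}$. Hence $\hat d_b$ is a multiple of $d_b$.

**Uniqueness.** In another factorization with linearly independent atoms, the remaining tasks have codes $P\lambda^{(m)}$, for a matrix $P$ of full column rank. Using a nonzero maximal minor, relabel its rows so that $P_{aa}\ne0$ for all $a$.

The product of two distinct coordinates of $P\lambda$ from the same new block belongs to $\mathcal Q$. On each $\mathbb R^{S_m}$, one of the two therefore vanishes identically. Thus at most $p$ rows of $P$ are nonzero on the columns $S_m$, and these must be the $p$ rows indexed by $S_m$. So $V_m$ is spanned by the new atoms indexed by $S_m$. Intersecting as before proves (ii). ∎

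### E. Proof of Theorem 5

**Part (a).** Choose $a$ attaining $\rho_b$, and replace $f_b$ by $f_b-f_a$. Under full concurvity this is a function of the covariate $j(b)$. In the tasks that use both $a$ and $b$, replace $\lambda_a$ by $\lambda_a+\lambda_b$. These linear maps and their inverses have norm at most $2$, so the assumptions are preserved as claimed.

The regression function changes only for tasks that use $b$ but not $a$, an event of probability $\rho_b$. This settles the case $\rho_b=0$.

Given the covariates, each of the $16$ patterns of binary responses has probability at least $(3/8)^4$ in the first model. Its probabilities in the two models differ by at most $\rho_b$. The $\chi^2$ divergence per task, and hence the Kullback–Leibler divergence, is at most $810\rho_b^2$. Pinsker's inequality gives the bound.

**Part (b), non-negative weights.** Take blocks $\{1,2\}$ and $\{3,4\}$, any linearly independent library with $\|f(x)\|\le1/2$, and $\phi=f$. Let the two selections be independent and uniform. Independently, let the active weights $(w,w')$ be uniform on the triangle $w,w'\ge0$, $w+w'\le1/2$. Call $\nu$ the law of $\lambda$.

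We have $w=\lambda_1+\lambda_2$ and $w'=\lambda_3+\lambda_4$. Put $z=\lambda_1-\lambda_2$ and $z'=\lambda_3-\lambda_4$, so that $z=\pm w$ and $z'=\pm w'$ with independent uniform signs. For $t>0$, define
$$X=w+2tw',\qquad Y=\sqrt{1+t}\,z+\sqrt{t+4t^2}\,z',\qquad P_t\lambda=\Big(\frac{X+Y}2,\frac{X-Y}2,\lambda_3,\lambda_4\Big).$$
Then $P_t\to I$ as $t\to0$, and $P_t$ is not a scaled permutation. For a constant $c_t$, we have almost surely
$$X^2-Y^2=-t\,(w^2-4ww'+w'^2)-c_t\,zz'.$$

The ratio $u=w/(w+w')$ is uniform on $[0,1]$ and independent of $w+w'$. Also,
$$w^2-4ww'+w'^2=(w+w')^2(6u^2-6u+1),$$
and $6u^2-6u+1$ is orthogonal to $1$ and $u$. Together with the symmetry of the signs, this shows that $X^2-Y^2$ is orthogonal to $1,w,w',z,z'$. Hence every monomial of degree at most three that is divisible by $\lambda_1\lambda_2$ or $\lambda_3\lambda_4$ has mean zero when evaluated at $P_t\lambda$.

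The other monomials of degree at most three, including the constant, are linearly independent in $L^2(\nu)$, because the weights have a density given $S$. Solving their Gram system gives a polynomial $h_t$ such that $(1+h_t)\nu$ has the same moments as $P_t\lambda$ up to degree three. Moreover, $h_t\to0$ uniformly on the support of $\nu$. For small $t$, we have $|h_t|\le1/2$ there. Then $(1+h_t)\nu$ is a probability law that satisfies (A2) and has all margins at least $1/8$.

Let the second model have this law and the library $P_t^{-T}f$. The probability of three binary responses is
$$\mathbb E\prod_{i=1}^3\frac{1+y_i\lambda^Tf(x_i)}2 .$$
It involves only moments of degree at most three, so it is the same in both models.

**Part (b), additive noise.** Let the common covariate be uniform on $\mathbb F_2^2$, and let $\phi$ be its indicator vector. Index the library by $a\in\mathbb F_2^2$, with blocks given by the first coordinate of $a$. For a sign function $\zeta$, set
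$$f_a(x)=\tfrac12\zeta(x)(-1)^{a\cdot x}.$$
Take independent uniform selections, independent weights uniform on $[-1/2,1/2]$, and independent Gaussian noise of variance at most $1/2$, possibly zero.

The law of $\lambda$ is invariant under translations of the index and under a global sign change. The law of the regression function is therefore invariant under multiplication by $\epsilon(-1)^{u\cdot x}$, with $\epsilon\in\{\pm1\}$ and $u\in\mathbb F_2^2$ uniform. At any three distinct points these signs are independent and uniform. The law of three observations thus does not depend on $\zeta$.

If $\zeta\equiv1$, each $f_a$ has an even number of negative values. If $\zeta$ is negative at exactly one point, each has an odd number. The two libraries therefore differ by more than scale and order. ∎

## References

[1] A. Fawzi, M. Sinn, and P. Frossard, "Multi-task additive models with shared transfer functions based on dictionary learning," arXiv:1505.04966, 2015.

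[2] T. Hastie and R. Tibshirani, *Generalized Additive Models*, Chapman and Hall, 1990.

[3] A. Buja, T. Hastie, and R. Tibshirani, "Linear smoothers and additive models," *Ann. Statist.*, vol. 17, 1989.

[4] C. Stone, "Additive regression and other nonparametric models," *Ann. Statist.*, vol. 13, 1985.

[5] D. Spielman, H. Wang, and J. Wright, "Exact recovery of sparsely-used dictionaries," in *COLT*, 2012.

[6] S. Arora, R. Ge, and A. Moitra, "New algorithms for learning incoherent and overcomplete dictionaries," in *COLT*, 2014.

[7] B. Barak, J. Kelner, and D. Steurer, "Dictionary learning and tensor decomposition via the sum-of-squares method," in *STOC*, 2015.

[8] T. Ma, J. Shi, and D. Steurer, "Polynomial-time tensor decompositions with sum-of-squares," in *FOCS*, 2016.

[9] P. Awasthi and A. Vijayaraghavan, "Towards learning sparsely used dictionaries with arbitrary supports," in *FOCS*, 2018.

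[10] C. Garfinkle and C. Hillar, "On the uniqueness and stability of dictionaries for sparse representation of noisy signals," *IEEE Trans. Signal Process.*, vol. 67, 2019.

[11] S. Lachapelle, T. Deleu, D. Mahajan, I. Mitliagkas, Y. Bengio, S. Lacoste-Julien, and Q. Bertrand, "Synergies between disentanglement and sparsity: Generalization and identifiability in multi-task learning," in *ICML*, 2023.

[12] A. Anandkumar, R. Ge, D. Hsu, S. Kakade, and M. Telgarsky, "Tensor decompositions for learning latent variable models," *JMLR*, vol. 15, 2014.

[13] W. Kong, R. Somani, Z. Song, S. Kakade, and S. Oh, "Meta-learning for mixed linear regression," in *ICML*, 2020.

[14] R. Vidal, Y. Ma, and S. Sastry, "Generalized principal component analysis (GPCA)," *IEEE Trans. Pattern Anal. Mach. Intell.*, vol. 27, 2005.

[15] N. Kayal, "Affine projections of polynomials," in *STOC*, 2012.

[16] J. Cahill, D. Mixon, and H. Parshall, "Lie PCA: Density estimation for symmetric manifolds," *Appl. Comput. Harmon. Anal.*, 2023.

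[17] A. Maraj and A. Pal, "Symmetry Lie algebras of varieties with applications to algebraic statistics," preprint, 2023.

[18] T. Kahle and J. Vill, "Efficiently deciding if an ideal is toric after a linear coordinate change," arXiv:2408.14323, 2024.

[19] P. Chandra, A. Garg, N. Kayal, K. Mittal, and T. Sinha, "Learning arithmetic formulas in the presence of noise: A general framework and applications to unsupervised learning," in *ITCS*, 2024.

[20] D. Shemesh, "Common eigenvectors of two matrices," *Linear Algebra Appl.*, vol. 62, 1984.

[21] C. Stone, "Optimal global rates of convergence for nonparametric regression," *Ann. Statist.*, vol. 10, 1982.

[22] R. Vandermeulen and C. Scott, "An operator theoretic approach to nonparametric mixture models," *Ann. Statist.*, vol. 47, 2019.

[23] M. Ledoux and M. Talagrand, *Probability in Banach Spaces*, Springer, 1991.
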